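# The branching number of descent on bounded-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

On a smooth manifold, one continuous formula, a short step of Riemannian gradient descent, lowers the cost at every non-stationary point. The known methods that do the same on the variety of real $m\times n$ matrices of rank at most $k$ all distinguish cases, either explicitly or inside a singular vector computation. We ask how many cases are needed. We define the *branching number* of a variety as the least number of continuous pieces in a rule that lowers the cost at every non-stationary point.

For $1\le k<n\le m$, we show that the branching number of the bounded-rank variety is exactly $n$ whenever $n$ or $k$ is odd. If both are even, it is $n-1$ or $n$. The parity condition cannot be dropped: for $n=4$ and $k=2$, a construction with quaternions shows that the branching number is 3. The lower bounds hold already for squared distance costs, however much the rule knows about the cost. The upper bound $n$ comes from an explicit algorithm whose cluster points are stationary.

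Parametrizing the variety does not remove the branching. Every lift needs at least $n-k+1$ branches, and for $k\le n-2$ the two standard lifts built on Grassmannians need at least $n-2$.

# Chapter 1. Descent on varieties: background, question, and tools

## 1.1 Introduction

Consider an algorithm that minimizes a smooth function $f$ over the variety $\mathcal M_{\le k}^{m\times n}$ of real $m\times n$ matrices of rank at most $k$. If its current point is not stationary, the least we can ask is that it find a feasible point of smaller cost. On a smooth manifold this can be done by a formula that is continuous in the point and the cost. Levin's thesis [8] documents what breaks near singular points. Metric projection becomes multi-valued, and the extension of gradient descent proposed in [15] can converge to a non-stationary point [8, Secs. 1.3.1, 3.1].

One remedy is to treat nearly rank-deficient iterates separately. This was attempted in [8, Chap. 3] and carried out in [12, 13], where the iterate is truncated to lower ranks and the resulting candidates are compared. Projected gradient descent also accumulates only at stationary points [14]. These methods compare few candidates, but computing them involves truncated SVDs, which are themselves discontinuous.

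Another remedy is to optimize over a smooth parameter space, called a lift. First order critical points on such a lift can be non-stationary on the variety [8, Cor. 2.7], [10, Thm. 2.4]. The method of [9] therefore also follows directions of negative curvature, which again requires a choice.

We ask how much case distinction is forced by the variety, whatever the algorithm. Throughout, $1\le k<n\le m$; the case $m<n$ follows by transposition. A first guess comes from looking at one point at a time. At $X=0$, it suffices to try $\lceil n/k\rceil$ blocks of $k$ columns of the gradient. At a point of rank $k-1$, one new row direction can be added, and there are $n-k+1$ independent ones to try. This suggests that the problem gets easier as $k$ grows, and that two cases might suffice for singular square matrices.

We show that this guess is wrong. The number of cases is $n$ whenever $n$ or $k$ is odd, and it is never less than $n-1$ (Thm. 1.1). The extra cases arise because $\ker X$ twists as $X$ moves among the matrices of rank $k-1$.

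Counting the continuous pieces of an algorithm is Smale's idea of topological complexity [17], and bounding such counts by cup products goes back to Schwarz [16]. Division algebras lower a similar count in motion planning on projective spaces [5]. The existence of a single continuous descent deformation for a fixed function is the subject of the weak slope theory of [3]. To our knowledge, the number of pieces needed for descent on a variety has not been studied. The negative results in [8, 9, 10] concern particular algorithms or first order conditions on lifts, whereas ours apply to every descent rule. They count cases, and are not lower bounds on arithmetic cost.

In the rest of this chapter we define the count and reduce it to a geometric problem. Chap. 2 contains the lower bounds and Chap. 3 the constructions.

## 1.2 Preliminaries

Let $\mathcal V\subset\mathbb R^d$ be a real algebraic variety, with tangent cones $T_x\mathcal V$ and their polars $[T_x\mathcal V]^\circ$. As in [8], a point $x\in\mathcal V$ is *1-critical* (stationary) for $f$ if $-\nabla f(x)\in[T_x\mathcal V]^\circ$. For bounded-rank matrices [15],

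$$[T_X\mathcal M_{\le k}]^\circ=\begin{cases}\{V: VX^T=0,\ X^TV=0\}&\text{if }\operatorname{rank}X=k,\\ \{0\}&\text{if }\operatorname{rank}X<k.\end{cases}\tag{1.1}$$

Matrices carry the Frobenius inner product and norm $\|\cdot\|$. We write $\|\cdot\|_{op}$ for the spectral norm and $P_K$ for the orthogonal projector onto a subspace $K$.

### 1.2.1 Descent rules

We give $C^2(\mathbb R^d)$ the topology of uniform convergence on compact sets of the derivatives of order at most two.

**Definition 1** (Branching number)**.** An *instance* is a pair $(x,f)\in\mathcal V\times C^2(\mathbb R^d)$ such that $x$ is not 1-critical for $f$. A *descent rule* assigns to each instance a point $x^+\in\mathcal V$ with $f(x^+)<f(x)$. The rule has $N$ *branches* if the instances can be partitioned into $N$ sets such that its restriction to each is continuous. The *branching number* $\beta(\mathcal V)$ is the least such $N$ over all descent rules.

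The sets are arbitrary. The rule may use any information about $f$ and may move arbitrarily far. For example, a descent rule computed by a decision tree with continuous operations has at least $\beta(\mathcal V)$ leaves. Likewise, suppose an algorithm generates $N$ feasible points, each continuous in $(x,f)$, one of which always improves on $x$. Then $N\ge\beta(\mathcal V)$.

If $\mathcal V$ is a smooth manifold with retraction $R$, one branch suffices. Indeed, $R_x(-t\operatorname{grad}f(x))$ lowers the cost for all small $t>0$, uniformly near each instance, and a partition of unity gives a continuous choice of $t$.

Our main result is:

**Theorem 1.1.** *Let $1\le k<n\le m$.*

1. *If $n$ or $k$ is odd, then $\beta(\mathcal M_{\le k}^{m\times n})=n$.*
2. *If $n$ and $k$ are both even, then $n-1\le\beta(\mathcal M_{\le k}^{m\times n})\le n$.*
3. *For $n=4$ and $k=2$, we have $\beta(\mathcal M_{\le 2}^{m\times 4})=3$.*

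### 1.2.2 Steps

We first remove the cost function from the problem. Let

$$\mathcal N=\{(x,v)\in\mathcal V\times\mathbb R^d: v\notin[T_x\mathcal V]^\circ\}.$$

**Definition 2** (Step)**.** A *step* on a set $S\subset\mathcal V\times\mathbb R^d$ is a map $A\colon S\to\mathcal V$ satisfying $\|A(x,v)-(x+v)\|<\|v\|$. Equivalently, $E=A(x,v)-x$ satisfies

$$\|E\|^2<2\langle v,E\rangle.\tag{1.2}$$

We say $S$ is *covered by $N$ continuous steps* if it is a union of $N$ sets, each carrying a continuous step.

**Lemma 1.2.** *$\beta(\mathcal V)$ is the least $N$ such that $\mathcal N$ is covered by $N$ continuous steps.*

*Proof.* Put $f_b(y)=\frac12\|y-b\|^2$. The map $(x,v)\mapsto(x,f_{x+v})$ sends $\mathcal N$ continuously to instances. Composing it with a descent rule with $N$ branches gives a cover by $N$ continuous steps.

Conversely, given an instance, set

$$v(x,f)=-\frac{\nabla f(x)}{L},\qquad L=1+\|\nabla f(x)\|+\max_{\|y-x\|\le2}\|\nabla^2f(y)\|_{op}.\tag{1.3}$$

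This is continuous in $(x,f)$, and $(x,v)\in\mathcal N$. If $E$ satisfies (1.2), then $\|E\|<2\|v\|<2$, so

$$f(x+E)-f(x)\le\tfrac L2\big(\|E\|^2-2\langle v,E\rangle\big)<0.$$

Thus a cover by $N$ continuous steps, after removing overlaps, gives a descent rule with $N$ branches. □

Next, the sets can be taken open. The analogous fact for sectional category is in [6].

**Lemma 1.3.** *If $S$ carries a continuous step, then so does some open subset of $\mathcal V\times\mathbb R^d$ containing $S$.*

*Proof.* The variety is closed and locally contractible [2, Thm. 9.3.6], so there is a continuous map $r$ from an open neighborhood onto $\mathcal V$ that fixes $\mathcal V$ [4, IV.8.12]. The set $\Omega$ of $((x,v),y)$ such that $r(y)$ is defined and $\|r(y)-x-v\|<\|v\|$ is open. It contains the graph of the given step $A$. For each $\xi\in S$, choose $0<\delta_\xi\le\epsilon_\xi$ such that, for open balls,

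$$B(\xi,\epsilon_\xi)\times B(A(\xi),\epsilon_\xi)\subset\Omega,\qquad A\big(S\cap B(\xi,2\delta_\xi)\big)\subset B(A(\xi),\epsilon_\xi).$$

Let $(\lambda_\xi)$ be a locally finite partition of unity on $U=\bigcup_\xi B(\xi,\delta_\xi)$ subordinate to these balls, and let $y(\eta)=\sum_\xi\lambda_\xi(\eta)A(\xi)$.

Fix $\eta\in U$. Among the indices with $\lambda_\xi(\eta)>0$, let $\xi$ have the largest $\delta_\xi$. The other such indices lie in $B(\xi,2\delta_\xi)$, so $y(\eta)\in B(A(\xi),\epsilon_\xi)$ by convexity. Hence $(\eta,y(\eta))\in\Omega$, and $r\circ y$ is a continuous step on $U$. □

### 1.2.3 From descent to convergence

Strict descent is weaker than convergence to 1-critical points. However, $\beta(\mathcal V)$ continuous candidates suffice for the latter too, by a standard argument.

**Proposition 1.4.** *Let $A_1,\dots,A_N$ be continuous steps on open sets covering $\mathcal N$, and let $f\in C^2(\mathbb R^d)$. While $x_t$ is not 1-critical, let $x_{t+1}$ be a point of least cost among those $A_i(x_t,v(x_t,f))$ that are defined. Then the sequence stops at a 1-critical point, or all its cluster points are 1-critical.*

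*Proof.* Let $x^*$ be a cluster point of an infinite sequence, so that $f(x_t)$ decreases to $f(x^*)$. If $x^*$ is not 1-critical, some $A_i$ is defined near $(x^*,v(x^*,f))$. By continuity, it lowers the cost by a fixed positive amount from every point near $x^*$. This happens infinitely often, contradicting the convergence of $f(x_t)$. □

### 1.2.4 Facts from topology

Cohomology has rational coefficients. We use the following facts.

- **(T1)** The Euler class of oriented vector bundles is multiplicative on direct sums, and vanishes if the bundle has a nowhere zero section [11, §9].
- **(T2)** An oriented disc bundle $\mathcal D\to\mathcal B$ has a Thom class $u\in H^*(\mathcal D,\partial\mathcal D)$, and $a\mapsto a\smile u$ is injective on $H^*(\mathcal B)$ [11, §10].
- **(T3)** Consider a smooth fiber bundle over a closed manifold, with compact Lie structure group and a closed manifold $F$ as fiber. Pullback in cohomology followed by the transfer is multiplication by $\chi(F)$ [1]. In particular, pullback is injective if $\chi(F)\ne0$.

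# Chapter 2. Lower bounds on the number of branches

In this chapter we begin with a bound for general cones, obtained by fixing the point and varying the cost. We then specialize to bounded-rank matrices, where we vary the point as well. Finally, we turn to lifts.

## 2.1 A general bound for cones

**Proposition 2.1.** *Suppose $\mathcal V$ spans $\mathbb R^d$ and is closed under multiplication by real scalars. If a descent rule on $\mathcal V$ has $N$ branches, then every vector in $\mathbb R^d$ is a sum of $N$ points of $\mathcal V$. In particular, $\beta(\mathcal V)\ge d/\dim\mathcal V$.*

*Proof.* We have $[T_0\mathcal V]^\circ=\{0\}$. By Lemmas 1.2 and 1.3, the unit sphere is covered by $N$ open sets carrying continuous maps $v\mapsto A_i(0,v)\in\mathcal V$ with $\langle v,A_i(0,v)\rangle>0$. With a subordinate partition of unity, put $F(v)=\sum_i\lambda_i(v)A_i(0,v)$. Then $\langle v,F(v)\rangle>0$, so $F/\|F\|$ is homotopic to the identity of the sphere and is therefore onto. By scaling, the sum map $\mathcal V^N\to\mathbb R^d$ is onto. □

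For example, tensors of rank at most one in $(\mathbb R^n)^{\otimes r}$ need at least $n^r/(r(n-1)+1)$ branches. For matrices, Prop. 2.1 gives only $\lceil n/k\rceil$.

## 2.2 The bound for bounded-rank matrices

Fix $\ell$ with $k<\ell\le n$, and put $c=\ell-k+1\ge2$. Our hard instances are

$$\mathcal F_\ell=\Big\{\big(I_\ell-P_K,\ \tfrac14P\big):\ K\subset\mathbb R^\ell,\ \dim K=c,\ P\succeq0,\ \operatorname{Tr}P=1,\ \operatorname{col}P\subset K\Big\},$$

with all matrices padded by zeros to size $m\times n$. The first entry has rank $k-1$ and the second is nonzero, so $\mathcal F_\ell\subset\mathcal N$ by (1.1).

We first show that a step on $\mathcal F_\ell$ selects a line in $\operatorname{col}P$.

**Lemma 2.2.** *Suppose $S\subset\mathcal F_\ell$ is covered by $N$ continuous steps. Then there are continuous maps $Q_1,\dots,Q_N$ from $S$ to the positive semidefinite $\ell\times\ell$ matrices such that*

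$$\operatorname{rank}Q_i\le1,\qquad\operatorname{col}Q_i\subset\operatorname{col}P,\qquad\sum_i\operatorname{Tr}Q_i=1.$$

*Proof.* By Lemma 1.3, we may take the domains of the steps to be open in $S$. Let $(\lambda_i)$ be a subordinate partition of unity. Replacing a step by its leading $\ell\times\ell$ block increases neither its rank nor its distance to $X+V$, so we may assume all matrices are $\ell\times\ell$.

Write the $i$th step at $(X,V)=(I-P_K,P/4)$ as $X+E$. Since $\|P\|\le1$, (1.2) gives $\|E\|<1/2$ and $\langle P,E\rangle>2\|E\|^2$. Split $E$ into blocks along $K^\perp\oplus K$ and form the Schur complement

$$Z_i=E_{22}-E_{21}(I+E_{11})^{-1}E_{12}.$$

This is an operator on $K$, which we extend by zero on $K^\perp$. It depends continuously on $(X,V)$. Since $\operatorname{rank}(X+E)=k-1+\operatorname{rank}Z_i$, it has rank at most one. Moreover, $\|(I+E_{11})^{-1}\|_{op}\le2$, so

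$$\langle P,Z_i\rangle\ge\langle P,E\rangle-2\|E_{21}\|\,\|E_{12}\|\ge\langle P,E\rangle-\|E\|^2>0.$$

Hence $Z_iP\ne0$. Take $Q_i=\lambda_i\,(Z_iP)^T(Z_iP)/\|Z_iP\|^2$, extended by zero outside the domain of the step. □

Let $\mathcal B$ be the closed manifold of pairs $(\Lambda,K)$ of oriented subspaces $\Lambda\subset K\subset\mathbb R^\ell$ with $\dim\Lambda=2$ and $\dim K=c$. Let $e\in H^2(\mathcal B)$ be the Euler class of the plane bundle $\Lambda$. Parity enters through the next lemma.

**Lemma 2.3.** *If $\ell$ or $k$ is odd, then $e^{\ell-2}\ne0$.*

*Proof.* Sending an oriented plane with positive orthonormal basis $(a,b)$ to $[a+\mathrm ib]$ identifies the manifold of oriented planes in $\mathbb R^\ell$ with the quadric $\{\sum z_j^2=0\}\subset\mathbb{CP}^{\ell-1}$. The tautological plane bundle becomes the tautological complex line bundle. Its Euler class is thus the hyperplane class up to sign. The $(\ell-2)$th power of that class is nonzero, since the quadric has complex dimension $\ell-2$.

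The map $(\Lambda,K)\mapsto\Lambda$ is a bundle over this quadric. A point of the fiber consists of a $(k-1)$-dimensional subspace $K^\perp$ of $\Lambda^\perp\cong\mathbb R^{\ell-2}$ and an orientation of $K$. The fiber is therefore a double cover of a real Grassmannian.

Counting Schubert cells, the Euler characteristic of the Grassmannian of $j$-planes in $\mathbb R^h$ is the Gaussian binomial coefficient evaluated at $-1$. This is zero if $h$ is even and $j$ is odd, and equals $\binom{\lfloor h/2\rfloor}{\lfloor j/2\rfloor}$ otherwise. For $h=\ell-2$ and $j=k-1$ it is nonzero by hypothesis. Now apply (T3). □

We can now prove the lower bound.

**Theorem 2.4.** *Suppose $k<\ell\le n$ and that $\ell$ or $k$ is odd. If $\mathcal F_\ell$ is covered by $N$ continuous steps, then $N\ge\ell$.*

*Proof.* Let $\mathcal D$ be the space of triples $(\Lambda,K,P)$ with $(\Lambda,K)\in\mathcal B$, $P\succeq0$, $\operatorname{Tr}P=1$ and $\operatorname{col}P\subset K$. The fiber of $\mathcal D\to\mathcal B$ is a convex body with center $P_K/c$, and the structure group is the connected group $SO(c)$. Thus $\mathcal D$ is an oriented disc bundle. Its boundary $\partial\mathcal D$ consists of the triples with $\operatorname{rank}P<c$. Let $u$ be its Thom class, and pull $e$ back to $\mathcal D$.

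With $Q_i$ from Lemma 2.2, put $Q=\sum_iQ_i$ and define

$$h\colon\mathcal D\to\mathcal D,\qquad h(\Lambda,K,P)=(\Lambda,K,Q).$$

Since $\operatorname{col}Q\subset\operatorname{col}P$, the straight-line homotopy from the identity to $h$ preserves $\partial\mathcal D$. Hence $h^*u=u$. Cover $\mathcal D$ by the two open sets

$$\mathcal O_1=\{Q\ne P_K/c\}\supset\partial\mathcal D,\qquad\mathcal O_2=\{\operatorname{rank}Q=c\}.$$

First, $u$ comes from $H^*(\mathcal D,\mathcal O_1)$. Indeed, the complement $\mathcal D^*$ of the centers deformation retracts onto $\partial\mathcal D$, so $u$ comes from $H^*(\mathcal D,\mathcal D^*)$. Pulling back by $h$ and using $\mathcal O_1=h^{-1}(\mathcal D^*)$ gives the claim.

Second, $e^{N-1}$ vanishes on $\mathcal O_2$, and so comes from $H^*(\mathcal D,\mathcal O_2)$. On $\mathcal O_2$, the compressions of $Q_1,\dots,Q_N$ to the plane $\Lambda$ have rank at most one and a positive definite sum. At least two of them are therefore nonzero. (In particular, $\mathcal O_2$ is empty if $N=1$.) A rank-one operator on a plane is not scalar, so the traceless parts of the first $N-1$ compressions have no common zero.

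These traceless parts are sections of the plane bundle of traceless symmetric operators on $\Lambda$. Rotating $\Lambda$ by an angle rotates this plane by twice the angle, so its Euler class is $2e$. By (T1), $(2e)^{N-1}=0$ on $\mathcal O_2$, as claimed.

It follows that $e^{N-1}\smile u$ comes from $H^*(\mathcal D,\mathcal O_1\cup\mathcal O_2)=0$. By (T2), $e^{N-1}=0$ in $H^*(\mathcal B)$. Lemma 2.3 now gives $N-1>\ell-2$. □

Taking $\ell=n$ proves the lower bound in Thm. 1.1(1). If $n$ and $k$ are both even, then $\ell=n-1$ is odd and exceeds $k$, which proves the lower bounds in Thm. 1.1(2) and (3).

This also quantifies the discontinuity of the truncated SVD.

**Corollary 2.5.** *Suppose a choice of best approximation in $\mathcal M_{\le k}$ is continuous on each of $N$ sets covering $\mathbb R^{m\times n}$. Then $N\ge n-1$, and $N\ge n$ if $n$ or $k$ is odd.*

*Proof.* If $(X,V)\in\mathcal N$, then $X$ is not a best approximation of $X+V$. Applying the given choice to $X+V$ thus covers $\mathcal N$ by $N$ continuous steps. □

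## 2.3 Branching on lifted spaces

Let $\varphi\colon\overline{\mathcal M}\to\mathcal M_{\le k}$ be any continuous surjection. A descent rule on this lift receives $(\bar X,f)$ such that $\varphi(\bar X)$ is not 1-critical for $f$ on $\mathcal M_{\le k}$, and returns a point at which $f\circ\varphi$ is smaller. Define $\beta(\varphi)$ as in Defn. 1.

Two of the lifts in [8, Sec. 2.2] attach a subspace to the matrix. The $(U,W)$ factorization attaches a $k$-dimensional subspace containing $\operatorname{col}X$. The $(X,Y)$ desingularization of [7] attaches, after taking orthogonal complements, one containing $\operatorname{row}X$.

**Proposition 2.6.** *Every lift satisfies $\beta(\varphi)\ge n-k+1$. If $k\le n-2$, the $(U,W)$ factorization and the $(X,Y)$ desingularization satisfy $\beta(\varphi)\ge n-2$.*

*Proof.* Suppose that on $S\subset\mathcal F_\ell$ we can choose $\bar X\in\varphi^{-1}(X)$ continuously. Apply a rule with $N$ branches to $(\bar X,f_{X+V})$, and then apply $\varphi$. This covers $S$ by $N$ continuous steps.

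For the first claim, take $\ell=n$ and fix $K$, so that $\bar X$ can be constant. As above, $P\mapsto\sum_iQ_i$ is homotopic to the identity of a disc through maps preserving the boundary, so it is onto. Thus $P_K/c$ is a sum of $N$ matrices of rank at most one, and $N\ge c=n-k+1$.

For the second claim, take $\ell=n-1$, unless $n-1$ and $k$ are both even, in which case take $\ell=n-2$. Then $k<\ell<n$, and $\ell$ or $k$ is odd. Adding the last coordinate axis to $\operatorname{col}X$, or to $\operatorname{row}X$, gives a continuous choice of $\bar X$ on all of $\mathcal F_\ell$. Now apply Thm. 2.4. □

# Chapter 3. Descending with few branches

In this chapter we prove the upper bounds in Thm. 1.1. One can descend with $n+1$ branches by reserving one for the smooth locus and one for each column of the gradient. To save a branch, the same formulas must serve smooth and singular points. In both constructions below we show that a weighted average of the candidates' costs decreases, so that the best candidate does too.

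Throughout, $V\ne0$ and $B=X+V$. We finish each candidate with the continuous map

$$\Phi_B(Y)=Y'+\frac{Y'Y'^T(B-Y')}{1+\|Y'\|^2},\qquad\text{where}\quad Y'=Y+\frac{(B-Y)Y^TY}{1+\|Y\|^2}.$$

**Lemma 3.1.** *The map $\Phi_B$ increases neither the rank nor the distance to $B$. If $(X,V)\in\mathcal N$ and $\operatorname{rank}X=k$, then $\|B-\Phi_B(X)\|<\|V\|$.*

*Proof.* We have $\operatorname{row}Y'\subset\operatorname{row}Y$. Also $B-Y'=(B-Y)(I-S)$, where $S=Y^TY/(1+\|Y\|^2)$ satisfies $0\preceq S\prec I$. So the first update strictly reduces the distance to $B$ unless $(B-Y)Y^T=0$, in which case $Y'=Y$. The second update is the transposed version of the first. The last claim follows from (1.1). □

## 3.1 An algorithm with $n$ branches

Let $\sigma=\sigma_k(X)$. Let $\Delta$ have the singular vectors of $X$ and the singular values $\min(\sigma_i(X),2\sigma)$. Then $\Delta$ is continuous in $X$, it vanishes when $\sigma=0$, and $\operatorname{rank}(X-\Delta)\le k-1$. With $\omega(\xi)=\max(0,1-|\xi-1|)$ applied to eigenvalues, define

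$$\theta=\min\Big(1,\frac{32n\|\Delta\|}{\|V\|}\Big),\qquad s=1-\theta,\qquad M=\begin{cases}\theta\,\omega(X^TX/\sigma^2)&\text{if }\sigma>0,\\0&\text{if }\sigma=0.\end{cases}\tag{3.1}$$

Since $\|M\|_{op}\le\theta$, the matrix $M$ is continuous in $(X,V)$, including where $\sigma=0$. It is supported on the right singular vectors with singular values in $[\sigma,\sqrt2\sigma)$, so

$$M\succeq0,\qquad\operatorname{col}M\subset\operatorname{row}X,\qquad(X-\Delta)M=0.\tag{3.2}$$

For the standard basis $e_1,\dots,e_n$, put $a_i=Me_i$, $w_i=a_i+se_i$ and $\nu_i=\|a_i\|^2+s^2$. Some $\nu_i$ is positive, because $s=0$ implies $M\ne0$. Where $\nu_i>0$, define the continuous candidate

$$Y_i=X+E_i,\qquad E_i=\frac1{\nu_i}\Big[s\Delta\,(a_ie_i^T-sI)+\tfrac14Vw_iw_i^T\Big].\tag{3.3}$$

At a rank-deficient point, this is $X+\frac14Ve_ie_i^T$. Far from the singular locus, it is a move that keeps the rows in $\operatorname{row}X$.

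> **Algorithm 1** Descent with $n$ candidates
>
> while $X$ is not 1-critical for $f$ do
>
> 1. $V\leftarrow v(X,f)$ as in (1.3), and $B\leftarrow X+V$
> 2. compute $Y_i$ by (3.1) and (3.3) for each $i$ with $\nu_i>0$
> 3. $X\leftarrow$ a point of least cost among those $\Phi_B(Y_i)$ with $\|B-\Phi_B(Y_i)\|<\|V\|$
>
> end while

**Theorem 3.2.** *Each $Y_i$ has rank at most $k$. For every $(X,V)\in\mathcal N$ there is an $i$ with $\nu_i>0$ and $\|B-\Phi_B(Y_i)\|<\|V\|$. Consequently $\beta(\mathcal M_{\le k}^{m\times n})\le n$. For $f\in C^2$, Alg. 1 stops at a 1-critical point or has only 1-critical cluster points.*

*Proof.* Rewrite (3.3) as

$$Y_i=\Big[X-\Delta+\frac1{\nu_i}\Delta\big(\|a_i\|^2I-a_ia_i^T\big)\Big]+\frac1{\nu_i}\Big(\Delta a_i+\tfrac14Vw_i\Big)w_i^T.$$

If $a_i=0$, the bracket is $X-\Delta$. If $a_i\ne0$, then by (3.2) the bracket annihilates both $\ker X$ and the vector $a_i\in\operatorname{row}X$. In either case it has rank at most $k-1$, so $\operatorname{rank}Y_i\le k$.

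Put

$$J=\|V(M+sI)\|^2=\sum_i\|Vw_i\|^2,\qquad\delta=s\|\Delta\|.$$

Since $M\succeq0$, both $\|VM\|$ and $s\|V\|$ are at most $\sqrt J$. If $s>0$ then $\|\Delta\|<\|V\|/(32n)$, so in all cases $\delta\le\sqrt J/(32n)$.

The sums below run over the indices with $\nu_i>0$. For the other indices, the bracket in (3.3) vanishes. Hence

$$\sum_i\nu_iE_i=s\Delta M-ns^2\Delta+\tfrac14V(M+sI)^2,$$

and therefore

$$\sum_i\nu_i\langle V,E_i\rangle\ge\frac J4-(n+1)\delta\sqrt J\ge\frac{3J}{16}.$$

Next, $\|w_i\|^2\le(\|a_i\|+s)^2\le2\nu_i$ gives $\nu_i\|E_i\|^2\le4\delta^2+\frac14\|Vw_i\|^2$. Summing,

$$\sum_i\nu_i\|E_i\|^2\le\frac J{256n}+\frac J4.$$

Combining the two estimates,

$$\sum_i\nu_i\big(2\langle V,E_i\rangle-\|E_i\|^2\big)\ge\frac J{10}.$$

If $J>0$, some $E_i$ satisfies (1.2), and applying $\Phi_B$ does not increase the distance to $B$. If $J=0$, then $s=0$ and $VM=0$. In that case $\operatorname{rank}X=k$ and every candidate that is defined equals $X$, so Lemma 3.1 applies.

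Thus the $n$ open sets $\{V\neq0,\ \nu_i>0,\ \|B-\Phi_B(Y_i)\|<\|V\|\}$ cover $\mathcal N$, and each carries a continuous step. Lemma 1.2 and Prop. 1.4 finish the proof. □

This completes the proof of Thm. 1.1(1) and (2).

## 3.2 The case $n=4$, $k=2$

If $X$ has rank one and row space $\mathbb Rp$, the new row direction is to be chosen in $p^\perp$. Identify $\mathbb R^4$ with the quaternions. For a unit vector $p$, the vectors

$$b_1=p\mathbf i,\qquad b_2=p\mathbf j,\qquad b_3=p\mathbf k$$

form an orthonormal basis of $p^\perp$, so three candidates suffice at rank one. It remains to extend them to ranks two and zero.

By a *triple* we mean three positive semidefinite $4\times4$ matrices, each of rank at most two. For orthonormal $p,q\in\mathbb R^4$ and $s\in[0,1]$, write

$$W=\operatorname{span}(p,q),\qquad q_j=\langle q,b_j\rangle,\qquad\alpha_j=\sqrt{q_j^2+s^2(1-q_j^2)}.$$

**Lemma 3.3.** *There is a triple $(Q_1,Q_2,Q_3)$ depending continuously on $\tau,s\in[0,1]$ and $(p,q)$, and unchanged when $p$ or $q$ changes sign, such that:*

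- *(i) $Q_1+Q_2+Q_3\succ0$;*
- *(ii) for $s=1$, the triple does not depend on $q$;*
- *(iii) $P_WQ_jP_W=c_jP_W+O(s^2)$ for scalars $c_j\ge0$, uniformly in all parameters;*
- *(iv) for $\tau=1$, we have $Q_j=\alpha_j^2pp^T+b_jb_j^T$;*
- *(v) for $\tau=0$, the triple depends only on $(s,W)$, and it is constant if also $s=1$.*

*Proof.* The triple in (iv) satisfies (i)–(iii). We deform it in six stages, each preserving (i)–(iii) and the sign symmetry, and let $\tau$ run from 1 to 0 along the whole deformation. Below, $\lambda$ runs from 0 to 1.

Put $z=b_1-(1-s^2)q_1q$. This vector is odd in $p$ and even in $q$. It equals $b_1$ when $s=1$, and $P_Wz=s^2q_1q$. So adding multiples of $z$ in the first two stages preserves (ii), (iii) and the symmetry.

*Stage 1.* Take $Q_j=u_ju_j^T+b_jb_j^T$ with

$$u_1=\alpha_1p,\qquad u_2=\alpha_2p+\lambda z,\qquad u_3=\alpha_3p-\lambda z.$$

Property (i) holds because $u_1+u_2+u_3$ is a positive multiple of $p$ and the $b_j$ span $p^\perp$.

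*Stage 2.* Keep the final $u_j$, and replace $b_1$ in $Q_1$ by $b_1-\lambda z$. The span of the $u_j$ contains $p$ and $z$, so the six vectors still span $\mathbb R^4$. At the end,

$$Q_1=\alpha_1^2pp^T+(1-s^2)^2q_1^2\,qq^T.$$

*Stage 3.* Move $Q_1$ linearly to $pp^T+(1-s^2)qq^T$. Its column space stays in $W$ and does not shrink. After this stage, (i) says that $Q_2+Q_3$ is positive definite on $W^\perp$ when $s<1$, and on $p^\perp$ when $s=1$.

*Stage 4.* Denote the current $Q_2,Q_3$ by $R_2(s),R_3(s)$. Multiply both on each side by $I-\lambda(1-s)P_W$. This fixes their $W^\perp$ blocks, rescales their $W$ blocks, and does nothing when $s=1$. We arrive at

$$Q_j=H R_j(s)H\quad(j=2,3),\qquad H=sP_W+P_{W^\perp}.$$

Any bounded matrix placed between the two factors $H$ now satisfies (iii) with $c_j=0$. Next replace $R_j(s)$ by $R_j(s+\lambda(1-s))$. This preserves (i), because $R_2(s')+R_3(s')$ is positive definite on $W^\perp$ for every $s'$, and nothing changes when $s=1$. By (ii), the resulting pair $(R_2,R_3)$ depends only on $\pm p$.

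*Stage 5.* Call a pair *admissible* if it consists of two positive semidefinite matrices of rank at most two, depending continuously on $\pm p$, whose sum is positive definite on $p^\perp$. Any admissible pair can be used as $(R_2,R_3)$ without losing (i)–(iii). We claim that any two admissible pairs are homotopic through admissible pairs.

Multiplying on each side by $I-\lambda pp^T$ turns a pair into operators on $p^\perp$. Multiplying on each side by $(R_2+R_3)^{-\lambda/2}$ then makes their sum the identity of $p^\perp$. In the basis $b_1,b_2,b_3$, such a pair amounts to a symmetric $3\times3$ matrix $R_2$ with smallest eigenvalue 0 and largest eigenvalue 1. Taking the normalized traceless part identifies the set of these matrices with $S^4$. All maps $\mathbb{RP}^3\to S^4$ are homotopic, which proves the claim.

We use the claim to deform $(R_2,R_3)$ to the constant pair $\operatorname{diag}(1,1,0,0)$, $\operatorname{diag}(0,0,1,1)$.

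*Stage 6.* Move $Q_1$ linearly to $(1-s^2)P_W$. For $s<1$ its column space remains $W$, and for $s=1$ we have $Q_2+Q_3=I$. So (i) is preserved, and the final triple satisfies (v). □

**Theorem 3.4.** *For $m\ge4$, we have $\beta(\mathcal M_{\le2}^{m\times4})\le3$.*

*Proof.* We first compress the triple of Lemma 3.3 towards $W$. Write $\Sigma=Q_1+Q_2+Q_3$ in blocks along $W\oplus W^\perp$, and set

$$g=\begin{pmatrix}I&0\\-s(1-s)\Sigma_{21}\Sigma_{11}^{-1}&sI\end{pmatrix},\qquad\widetilde Q_j=gQ_jg^T,\qquad t_j=\|\widetilde Q_j\|_{op}.$$

Put $t=t_1+t_2+t_3$ and $\rho=g\Sigma g^T/t$.

By (i) and compactness, $\Sigma$, $\Sigma^{-1}$, $t$ and $1/t$ are bounded. The matrix $g$ is $\operatorname{diag}(I,sI)$ times a shear with bounded inverse. Since $g^Tg=P_W+O(s^2)$, property (iii) gives

$$t_j=\|Q_j^{1/2}g^TgQ_j^{1/2}\|_{op}=c_j+O(s^2),\qquad\Sigma_{11}=tI+O(s^2).$$

The first block row of $g\Sigma g^T$ is $(\Sigma_{11},\,s^2\Sigma_{12})$. Hence there are constants $\kappa,C>0$ with

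$$\rho\succeq\kappa s^2I,\qquad\|P_W(I-\rho)\|_{op}\le Cs^2.\tag{3.4}$$

We record three special cases.

- If $s=1$, then $\widetilde Q_j=Q_j$.
- If $s=0$, then $\widetilde Q_j=t_jP_W$.
- If $\tau=1$, then $\Sigma_{21}=0$ and $\widetilde Q_j=\alpha_j^2pp^T+(gb_j)(gb_j)^T$, where $gb_j\perp p$ and $\|gb_j\|=\alpha_j$. Thus $t_j=\alpha_j^2$ and $\rho p=p$.

We now define the steps. By scaling, it suffices to treat pairs $(X,V)\in\mathcal N$ with $\|V\|=1$. Choose $\epsilon>0$ with $4\epsilon(2+4\epsilon)C\le\kappa/2$. Let $\sigma_1\ge\sigma_2$ be the two leading singular values of $X$, and let $p,q$ be corresponding right singular vectors.

If $\sigma_2>\epsilon$, put $Y_j=BP_W$ for $j=1,2,3$. If $\sigma_2\le\epsilon$, put

$$s=1-\frac{\sigma_2}\epsilon,\qquad\tau=\min\Big(1,\max\Big(0,\frac{\sigma_1}\epsilon-2\Big)\Big),\qquad Y_j=\frac{B\widetilde Q_j}{t_j}\quad\text{whenever }t_j>0.$$

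The triple $(\widetilde Q_j)$ does not depend on the choice of singular vectors. Signs are irrelevant. If $\sigma_1>\sigma_2=0$, then $s=1$ and (ii) applies. If $\sigma_1=\sigma_2$, then $\tau=0$ and (v) applies.

The triple is also continuous in $X$, because along any convergent sequence a subsequence of the singular vectors converges to singular vectors of the limit. The two formulas for $Y_j$ agree at $\sigma_2=\epsilon$. Thus each $Y_j$ is continuous on its domain, and it has rank at most two.

Suppose $\sigma_2<\epsilon$, so that $s>0$. Since $0\preceq\widetilde Q_j/t_j\preceq I$,

$$\sum_{j:\,t_j>0}\frac{t_j}t\|B-Y_j\|^2\le\langle B(I-\rho),B\rangle.$$

Let $\widehat X=X$ if $\tau<1$, and $\widehat X=X(I-pp^T)$ if $\tau=1$. In both cases $\|\widehat X\|\le4\epsilon$ and $\widehat X=\widehat XP_W$. Because $\rho p=p$ when $\tau=1$, the right-hand side above is unchanged if we replace $B$ by $\widehat X+V$. By (3.4), it equals

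$$1-\langle V\rho,V\rangle+\langle\widehat X(I-\rho),\widehat X+2V\rangle\le1-\kappa s^2+4\epsilon(2+4\epsilon)Cs^2<1.$$

Hence some $Y_j$ satisfies $\|B-Y_j\|<1$.

Suppose instead that $\sigma_2\ge\epsilon$. Then $\operatorname{rank}X=2$, and every candidate that is defined equals $X+VP_W$. This is either strictly closer to $B$ than $X$ is, or equal to $X$.

In all cases, Lemma 3.1 shows that some $\Phi_B(Y_j)$ is strictly closer to $B$ than $X$ is. So $\mathcal N$ is covered by three continuous steps. □

Together with Thm. 2.4 for $\ell=3$, this proves Thm. 1.1(3).

# Chapter 4. Conclusions and future directions

For $1\le k<n\le m$, we have shown the following.

- Descent on $\mathcal M_{\le k}^{m\times n}$ needs exactly $n$ branches if $n$ or $k$ is odd, and $n-1$ or $n$ otherwise (Thm. 1.1). The same lower bounds hold for the truncated SVD (Cor. 2.5).
- Comparing $n$ explicit continuous candidates gives an algorithm whose cluster points are 1-critical for every $C^2$ cost (Thm. 3.2).
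- The branching number is not monotone in the rank bound. For $n=4$ and $k=1,2,3$, it equals $4,3,4$ (Thms. 1.1 and 3.4).
- Every lift needs at least $n-k+1$ branches. For $k\le n-2$, the two Grassmannian lifts save at most two (Prop. 2.6).

Several questions remain open.

- Which value is correct when $n$ and $k$ are both even and $(n,k)\ne(4,2)$? We have not determined this. For $(n,k)=(8,2)$, the octonions give seven candidates at rank one, but Stage 5 of Lemma 3.3 uses a dimension count special to $n=4$.
- Is the bound $n-k+1$ attained by some smooth lift for every $k$? What is the branching number of the factorization $(L,R)\mapsto LR^T$?
- Prop. 2.1 gives a lower bound for rank-one tensors that is exponential in their order. What are the exact branching numbers of the common low-rank tensor varieties?
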